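# A Short Proof of the Null Distribution of a Two-sample Test for Weighted Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2018) test whether two weighted networks have the same communities by comparing their leading singular subspaces. Their main theorem states that the test statistic is asymptotically normal under the null hypothesis. This paper gives a short proof, based on one exact matrix identity, counts of walks of length three and four, and a replacement argument. No concentration inequality, perturbation series or method of moments is needed. The printed theorem omits conditions on the mean gap and on the tails, and is false without them. It is proved here under weaker conditions than those used implicitly in the original proof. For unweighted networks, the result covers every case in which the printed theorem is true.

*Keywords:* Lindeberg replacement, networks, Procrustes transformation, Riccati equation, singular subspace distance.

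## 1. Introduction

The stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983) describes a network whose nodes fall into communities. In its weighted version, the law of an edge weight depends on the communities of the two endpoints. When two networks are recorded on the same nodes, one may ask whether their communities agree.

Tang et al. (2017) compared two random graphs through aligned spectral embeddings, using the bootstrap for calibration. Li and Li (2018) introduced an eigenvalue-weighted Procrustes statistic for weighted SBMs and gave its null limit in their Theorem 5. Their proof passes through three different alignment matrices and uses spectral concentration for random graphs. It then computes the limiting moments of every order by enumerating words and sentences.

We know of no other proof of that theorem, but there are limit theorems for related distances. Bao, Ding and Wang (2021) treat matrix denoising by random matrix methods. Xia (2021) expands the spectral projector in an infinite series and applies Gaussian isoperimetry. Brahma, Agterberg and Chen (2026) use a series expansion to analyse a two-sample projection distance for Bernoulli networks, allowing general low-rank means and growing rank. Agterberg (2026) treats a common subspace model by decoupling, nets and a martingale central limit theorem.

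This paper simplifies the proof in three ways.

1. The theorem requires the signal eigenvalues to be much larger than $n^{3/4}$, in units of the noise. At that level the elementary bound $\|X\|_{\rm op}^4\le\operatorname{tr}X^4$ for the noise matrix $X$ is enough.
2. The leading subspace satisfies an exact quadratic equation. All the perturbation estimates follow from it, with no restriction on the condition number of the signal.
3. For Gaussian weights, the leading term is a weighted sum of independent chi-square variables, up to an error $O_P(1)$. Replacing one edge at a time transfers the limit to general weights.

The only outside results in the proof are Weyl's inequality and Lyapunov's central limit theorem. The techniques themselves are known. The quadratic (Riccati) equation goes back to Stewart (1973); see also Damle and Sun (2020). Bilinear forms in powers of the noise are central in Fan et al. (2022). Lindeberg replacement for multilinear forms was developed by Rotar' (1975) and by Mossel, O'Donnell and Oleszkiewicz (2010). The scale $n^{3/4}$ occurs as a sufficient condition in Theorem 3 of Xia (2021), and corresponds to the dense regime of Brahma, Agterberg and Chen (2026).

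Section 2 gives the model and the assumptions. Section 3 states three lemmas on singular subspaces, and Section 4 defines the test. Section 5 states the limit theorem and shows that the printed version needs correction. Section 6 is a discussion. The complete proof of the limit theorem is in Appendices A–C. Appendix D proves the necessity results and is not used elsewhere.

## 2. Homogeneous weighted SBM and conditions on the weights

### 2.1. The model

The number of communities $K$ is fixed. Everything else may depend on the number of nodes $n$.

**Assumption 1 (Blocks and homogeneity).** The nodes are partitioned into blocks $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_k\asymp n$. The weight matrix $W$ is symmetric, with zero diagonal and independent entries above the diagonal. The entries have law $P$ within blocks and law $Q$ between blocks, with means $b_P>b_Q\ge0$ and variances $\sigma_P^2,\sigma_Q^2$. If $K=1$, put $b_Q=\sigma_Q=0$.

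Let $U$ be the $n\times K$ matrix with orthonormal columns $u_k=n_k^{-1/2}\mathbf 1_{\mathcal C_k}$. Then
$$
\mathbb EW=ULU^T-b_PI,\qquad L_{kl}=(b_P-b_Q)n_k\delta_{kl}+b_Q\sqrt{n_kn_l}. \tag{2.1}
$$
The smallest eigenvalue $\lambda$ of $L$ is at least $(b_P-b_Q)\min_kn_k$. If $K\ge2$, it is at most $(b_P-b_Q)\max_kn_k$.

### 2.2. Dense graphs, separation and tails

Li and Li assume that, for some $\epsilon>0$,
$$
\sigma_P^2\asymp\sigma_Q^2\asymp b_Q,\qquad b_Q\gtrsim n^{-1/2+\epsilon},\qquad I_{1/2}(P,Q)\gtrsim\frac{\log n}{n}, \tag{2.2}
$$
where $I_{1/2}$ is the Rényi divergence of order $1/2$. For Bernoulli weights with means $p>q$, they write the last condition as $\mathrm{SNR}:=(p-q)^2/p\gtrsim(\log n)/n$.

Their proof uses more than (2.2). Their Appendix C.1 takes the $K$th eigenvalue of $\mathbb EW$ to have order $nb_P/K$, which means $b_P-b_Q\asymp b_P$. Their Appendix D treats the moments of every order as bounded. We replace (2.2) and these two implicit conditions by the following, where $\sigma=\max(\sigma_P,\sigma_Q)$.

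**Assumption 2 (Separation).** $\ b_P-b_Q\gg n^{-1/4}\sigma+n^{-1/2}b_P$.

**Assumption 3 (Tails).** For $w\sim P$ and for $w\sim Q$, the variable $\xi=(w-\mathbb Ew)/\sigma$ satisfies
$$
\mathbb E\big[\xi^2\min(|\xi|,n^{3/4})\big]=o(n^{1/4}).
$$
If $\sigma=0$, put $\xi=0$.

Both assumptions hold in the setting of the original proof. If (2.2) holds and $b_P-b_Q\asymp b_P$, then $\sigma/b_P\lesssim b_P^{-1/2}=o(n^{1/4})$, which gives Assumption 2. If (2.2) holds and the centred moments of every order are bounded in $n$, then Hölder's inequality gives $\mathbb E|\xi|^3\lesssim\sigma^{-1-2/m}$ for every fixed $m\ge1$. This is $o(n^{1/4})$ for large $m$, which gives Assumption 3.

Assumption 3 also holds for any fixed laws with a finite moment of order $8/3$. This follows by dominated convergence, since $n^{-1/4}\min(|\xi|,n^{3/4})\le|\xi|^{2/3}$.

## 3. Singular subspace of one network and the Procrustes transformation

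Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. Order symbols applied to matrices refer to the Frobenius norm.

After rescaling and truncation (Appendix A), each network has the form
$$
W=ULU^T-dI+X.
$$
Here $L$ is deterministic and positive definite with smallest eigenvalue $\lambda$, and $d$ is a scalar. The matrix $X$ is symmetric with zero diagonal. Its entries above the diagonal are independent and centred, and satisfy, uniformly,
$$
\mathbb Ex_{ij}^2\le1,\qquad \mathbb E|x_{ij}|^3=o(n^{1/4}),\qquad |x_{ij}|\le2n^{3/4}. \tag{3.1}
$$
In particular, $\mathbb Ex_{ij}^4=o(n)$ and $\mathbb Ex_{ij}^6=o(n^{5/2})$.

**Lemma 1.** *For every deterministic matrix $M$ with $n$ rows,*
$$
\mathbb E\|U^TXM\|^2\le2K\|M\|^2. \tag{3.2}
$$
*In particular, $U^TXU=O_P(1)$ and $XU=O_P(\sqrt n)$. Moreover,*
$$
\|X\|_{\rm op}=O_P(n^{3/4}),\qquad X^2U=O_P(n),\qquad U^TX^3U=o_P(n^{5/4}).
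$$

Let $\Lambda$ be the diagonal matrix of the $K$ eigenvalues of $W$ that are largest in absolute value. Let $V$ contain corresponding orthonormal eigenvectors. The next lemma writes the span of $V$ as a graph over the span of $U$.

**Lemma 2.** *Suppose $\lambda\gg\sqrt n$ and $\|X\|_{\rm op}+|d|=o_P(\lambda)$. Put $\eta=1+n/\lambda$. With probability tending to one, there are matrices $R,C,N,S$ with*
$$
V=(U+R)C,\qquad U^TR=0,\qquad C\Lambda=(L+N-dI)C,\qquad RL=XU+S.
$$
*They satisfy*
$$
R=O_P(\sqrt n/\lambda),\qquad N=O_P(\eta),\qquad S=O_P(\eta),\qquad U^TXS=O_P(\eta^2)+o_P(n^{1/4}\eta).
$$

In these coordinates, Procrustes alignment amounts to subtraction. The following lemma is deterministic.

**Lemma 3.** *Let $V_v=(U+R_v)C_v$, $v=1,2$, be $n\times K$ matrices with orthonormal columns, where $U^TR_v=0$. Let $\Omega$ minimize $\|V_1\Omega-V_2\|$ over orthogonal matrices. For any $K\times K$ matrix $\Lambda$, put $J=(R_2-R_1)C_2\Lambda$. As $\rho=\|R_1\|+\|R_2\|\to0$,*
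$$
\|(V_1\Omega-V_2)\Lambda\|^2=\|J\|^2+\tfrac14\|(R_2-R_1)^TJ\|^2-\|R_1^TJ\|^2+O(\rho^3\|J\|^2), \tag{3.3}
$$
*with a constant depending only on $K$. In particular, the left side is $(1+O(\rho^2))\|J\|^2$.*

## 4. Two-sample test of community memberships

### 4.1. The testing problem

Let $W_1,W_2$ be independent networks on the same nodes, each satisfying Assumption 1. Superscripts distinguish their parameters. The null hypothesis $H_0$ is that the two partitions coincide, so that the networks share one matrix $U$. As in Li and Li, the means are proportional.

**Assumption 4 (Proportional means).** For some $\gamma=\gamma_n>0$, $\ b_P^{(2)}=\gamma b_P^{(1)}$ and $b_Q^{(2)}=\gamma b_Q^{(1)}$.

### 4.2. The test statistic

Let $V_v,\Lambda_v$ be the leading eigenvectors and eigenvalues of $W_v$, and let $\Omega$ minimize $\|V_1\Omega-V_2\|$ over orthogonal matrices. The statistic is
$$
T_{n,K}=\frac1{nK}\|(V_1\Omega-V_2)\Lambda_2\|^2 .
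$$
Put $\tau_P^2=\gamma^2(\sigma_P^{(1)})^2+(\sigma_P^{(2)})^2$, define $\tau_Q^2$ likewise, and suppose $\tau=\max(\tau_P,\tau_Q)>0$. The centring and variance are
$$
\mu_n=\frac{\tau_P^2+(K-1)\tau_Q^2}{K},\qquad \mathrm{Var}_n=\frac{2\{\tau_P^4+(K-1)\tau_Q^4\}}{nK^2}\asymp\frac{\tau^4}{n}.
$$

These are the quantities of Li and Li, after correcting one misprinted $\gamma$ to $\gamma^2$ in their $\mu_n$. Their variance has an additional term $O(K^2\log^4n/n^2)$. Under (2.2) this term is $o(\mathrm{Var}_n)$, so it does not affect the limit.

## 5. Asymptotic distribution of the test statistic

### 5.1. The null limit

The limit theorem combines an expansion with a central limit theorem for its leading term.

**Theorem 4.** *Under $H_0$ and Assumptions 1–4 for both networks,*
$$
T_{n,K}=\frac1{nK}\|(\gamma W_1-W_2)U\|^2+o_P(\tau^2/\sqrt n).
$$

**Lemma 5.** *Under $H_0$ and Assumptions 1, 3 and 4 for both networks,*
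$$
\frac{(nK)^{-1}\|(\gamma W_1-W_2)U\|^2-\mu_n}{\sqrt{\mathrm{Var}_n}}\xrightarrow{d}\mathcal N(0,1).
$$

Since $\sqrt{\mathrm{Var}_n}\asymp\tau^2/\sqrt n$, these two results give the main theorem.

**Theorem 6.** *Under $H_0$ and Assumptions 1–4 for both networks,*
$$
\frac{T_{n,K}-\mu_n}{\sqrt{\mathrm{Var}_n}}\xrightarrow{d}\mathcal N(0,1). \tag{5.1}
$$

One network is allowed to have variance zero. Taking $W_2=\mathbb EW_1$ therefore gives the one-network limit, Theorem 3 of Li and Li, under Assumptions 1–3.

### 5.2. Necessity of the separation and tail conditions

The printed theorem asserts (5.1) with (2.2) in place of Assumptions 2 and 3. The next two results show that neither assumption can be omitted.

**Proposition 7.** *Let $K\ge2$, and let both networks be unweighted. Assume $H_0$, Assumptions 1 and 4, and (2.2). The following are equivalent:*

1. *$\sqrt n\min(\mathrm{SNR}_1,\mathrm{SNR}_2)\to\infty$;*
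2. *both networks satisfy Assumption 2;*
3. *the limit (5.1) holds.*

*If $\sqrt n\min(\mathrm{SNR}_1,\mathrm{SNR}_2)\to0$, the left side of (5.1) tends to $+\infty$ in probability.*

For example, take $K=2$, $\gamma=1$, $p=1/2$ and $q=1/2-n^{-1/3}$. Then (2.2) holds, but the type I error tends to one. Table 6.2 of Li and Li reports rates near 5% in this setting for $n\le2000$. We have run no simulations, and cannot reconcile those entries with the statistic as defined.

**Proposition 8.** *Theorem 6 becomes false if $o(n^{1/4})$ is replaced by $O(n^{1/4})$ in Assumption 3, even when (2.2) is also assumed.*

## 6. Discussion

In units of the noise, $nKT_{n,K}$ has size $n$ and fluctuations of size $\sqrt n$. Linearizing the subspaces produces an error of order $n^2/\lambda^2$, which is negligible when $\lambda\gg n^{3/4}$. The fourth-moment bound separates signal from noise at this same scale, so sharp spectral estimates are unnecessary.

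For unweighted networks satisfying (2.2), Proposition 7 determines exactly when (5.1) holds. For general weights we do not claim such a characterization. Below the threshold, formula (D.3) gives the leading bias, which may be useful for recentring the test.

Finally, $\mu_n$ and $\mathrm{Var}_n$ in (5.1) may be replaced by any estimates with $\hat\mu_n-\mu_n=o_P(\tau^2/\sqrt n)$ and $\widehat{\mathrm{Var}}_n/\mathrm{Var}_n\to1$ in probability.

## Appendix A. Normalization

Replace $W_1$ by $\gamma W_1/\tau$ and $W_2$ by $W_2/\tau$. The statements of Section 5.1 are unchanged, so we may assume $\gamma=\tau=1$. Both networks now have the same mean (2.1), and Assumption 2 gives
$$
\lambda\gg n^{3/4}+\sqrt n\,b_P. \tag{A.1}
$$

Let $\xi$ be a centred weight and put $\xi'=\xi\mathbf 1\{|\xi|\le n^{3/4}\}$. Since $\sigma\le1$ in both networks, Assumption 3 gives
$$
\mathbb E|\xi'|^3=o(n^{1/4}),\qquad \mathbb E\big[\xi^2\mathbf 1\{|\xi|>n^{3/4}\}\big]=o(n^{-1/2}).
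$$
The second bound implies
$$
\mathbb P(\xi'\ne\xi)=o(n^{-2}),\qquad \mathbb E\xi'=o(n^{-5/4}),\qquad \operatorname{Var}\xi'=\operatorname{Var}\xi+o(n^{-1/2}).
$$
Replacing every $\xi$ by $\xi'$ thus alters the networks with probability $o(1)$. By (2.1) for the truncated networks, we may assume
$$
W_v=UL_vU^T-d_vI+X_v,\qquad L_v=L+o(1),\qquad d_v=b_P+o(1),
$$
where $X_1,X_2$ are independent and satisfy (3.1).

Put $H=X_2-X_1$. Its off-diagonal entries have variance $\tau_P^2+o(n^{-1/2})$ within blocks and $\tau_Q^2+o(n^{-1/2})$ between blocks. We have $(W_2-W_1)U=HU+o(1)$, and $HU=O_P(\sqrt n)$ by Lemma 1. The squared norms of these two matrices therefore differ by $o_P(\sqrt n)$. So it suffices to prove Theorem 4 and Lemma 5 with $\|HU\|^2$ in place of $\|(\gamma W_1-W_2)U\|^2$.

## Appendix B. Proof of the asymptotic expansion

### B.1. Proof of Lemma 1

For deterministic vectors $u,y$,
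$$
\mathbb E(u^TXy)^2\le\sum_{i<j}(u_iy_j+u_jy_i)^2\le2\|u\|^2\|y\|^2 .
$$
Summing over columns gives (3.2). The choices $M=U$ and $M=I$ give the next two bounds.

An entry of $X^k$ is a sum of products along walks of length $k$. A product has mean zero if some edge occurs in it exactly once. In every other walk of length four, all edge multiplicities are even, so the walk is closed. Hence $\mathbb EX^4$ is diagonal, with entries at most $2n^2+n\max\mathbb Ex_{ij}^4=O(n^2)$. By Markov's inequality,
$$
\|X\|_{\rm op}^4\le\operatorname{tr}X^4=O_P(n^3),\qquad \|X^2U\|^2=\operatorname{tr}(U^TX^4U)=O_P(n^2).
$$

Finally, $\mathbb E(u_k^TX^3u_l)^2$ is a sum over pairs of walks of length three, with coefficients $O(n^{-2})$. Only four patterns of combined edge multiplicities contribute.

| Multiplicities | Number of vertices | Expected product |
|---|---|---|
| $(2,2,2)$ | at most 4 | $O(1)$ |
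| $(4,2)$ | at most 3 | $o(n)$ |
| $(3,3)$ | at most 4 | $o(n^{1/2})$ |
| $(6)$ | 2 | $o(n^{5/2})$ |

The first two vertex counts hold because the union of the walks is connected. Indeed, a walk of length three uses some edge an odd number of times, and in these patterns the other walk must then use it too. The total is
$$
n^{-2}\{O(n^4)+o(n^4)+o(n^{9/2})+o(n^{9/2})\}=o(n^{5/2}).\qquad\square
$$

### B.2. Proof of Lemma 2

We work on events of probability tending to one. By Weyl's inequality, $W$ has $K$ eigenvalues that are at least $\lambda-o_P(\lambda)$, and the others are $o_P(\lambda)$. So $\Lambda$ consists of the former, and
$$
(ULU^T+X)V=V(\Lambda+dI). \tag{B.1}
$$
It follows that $(I-UU^T)V=(I-UU^T)XV(\Lambda+dI)^{-1}=o_P(1)$. Hence $C=U^TV$ satisfies $C^TC=I+o_P(1)$. Put
$$
F=VC^{-1},\qquad R=F-U,\qquad N=U^TXF,\qquad S=RL-XU .
$$
Then $U^TR=0$ and $R=o_P(1)$.

Equation (B.1) now reads $UL+XF=FC(\Lambda+dI)C^{-1}$. Multiplying by $U^T$ gives $C(\Lambda+dI)C^{-1}=L+N$, which is the stated formula for $C\Lambda$. Substituting this back gives the Riccati equation
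$$
RL=XF-FN,\qquad\text{or equivalently}\qquad S=XR-FN. \tag{B.2}
$$

We use (B.2) three times. First, since $\|N\|\le\|XF\|$ and $\|F\|_{\rm op}\le2$,
$$
\lambda\|R\|\le3\|XF\|\le3\|XU\|+3\|X\|_{\rm op}\|R\| .
$$
The last term can be absorbed on the left. Thus $R=O_P(\sqrt n/\lambda)$ and $XF=O_P(\sqrt n)$. Also $N=U^TXU+(XU)^TR=O_P(\eta)$.

Second, multiplying (B.2) by $X$ gives
$$
\lambda\|XR\|\le\|X^2U\|+\|X\|_{\rm op}\|XR\|+\|XF\|\,\|N\| .
$$
The middle term can be absorbed, and the other two are $O_P(n)$. Thus $XR=O_P(n/\lambda)$, and so $S=O_P(\eta)$.

Third, multiply (B.2) by $U^TX$ and substitute $R=(XU+S)L^{-1}$:
$$
U^TXS=U^TX^2R-N^2=\big(U^TX^3U+(X^2U)^TS\big)L^{-1}-N^2. \tag{B.3}
$$
By Lemma 1, this is $o_P(n^{5/4}/\lambda)+O_P(n\eta/\lambda+\eta^2)$. Since $n/\lambda\le\eta$, the last bound of the lemma follows. $\square$

### B.3. Proof of Lemma 3

Orthonormality gives
$$
C_vC_v^T=(I+R_v^TR_v)^{-1}, \tag{B.4}
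$$
so $C_v$ is within $O(\rho^2)$ of an orthogonal matrix. Hence the minimum of $\|V_1\Omega-V_2\|$ is $O(\rho)$. Absorb the minimizer into $C_1$, so that $\Omega=I$ and $C_2-C_1=U^T(V_2-V_1)=O(\rho)$. With $Y=(C_2-C_1)\Lambda$,
$$
(V_2-V_1)\Lambda=J+(U+R_1)Y. \tag{B.5}
$$

The first-order condition at the minimum says that $V_1^TV_2$ is symmetric. Equivalently, $(V_1+V_2)^T(V_2-V_1)=0$. Multiplying (B.5) by $(V_1+V_2)^T$ and using $U^TJ=0$, we get
$$
0=(R_1C_1+R_2C_2)^TJ+(2C_2^T+O(\rho))Y .
$$
Thus $Y=-\frac12(R_1+R_2)^TJ+O(\rho^2\|J\|)$. The squared norm of (B.5) is
$$
\|Y\|^2+\|J+R_1Y\|^2=\|J\|^2+\|Y+R_1^TJ\|^2-\|R_1^TJ\|^2+\|R_1Y\|^2 .
$$
Substituting for $Y$ gives (3.3). $\square$

### B.4. Proof of Theorem 4

By (A.1) and Lemma 1, Lemma 2 applies to both networks with $\eta=o(n^{1/4})$. It gives
$$
R_v=o_P(n^{-1/4}),\qquad N_v,\,S_v=o_P(n^{1/4}),\qquad U^TX_vS_v=o_P(\sqrt n),
$$
and also $d_2R_v=o_P(1)$, by (A.1). For $w\ne v$, the matrix $S_w$ (taken to be zero where undefined) is independent of $X_v$. Applying (3.2) conditionally on $S_w$ gives $U^TX_vS_w=o_P(n^{1/4})$.

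In Lemma 3 with $\Lambda=\Lambda_2$, we have $J=GC_2$, where
$$
G=(R_2-R_1)(L_2+N_2-d_2I). \tag{B.6}
$$
The bounds above give $G=R_2L_2-R_1L_1+o_P(1)=HU+S_2-S_1+o_P(1)$. Therefore
$$
\|G\|^2=\|HU\|^2+2\operatorname{tr}\{U^T(X_2-X_1)(S_2-S_1)\}+o_P(\sqrt n)=\|HU\|^2+o_P(\sqrt n).
$$
By Lemma 3 and (B.4), $nKT_{n,K}=(1+o_P(n^{-1/2}))\|G\|^2$. Since $\|G\|^2=O_P(n)$, the theorem follows. $\square$

## Appendix C. Proof of the central limit theorem by replacement

This appendix proves Lemma 5. Put $a_n=nK\sqrt{\mathrm{Var}_n}\asymp\sqrt n$. We must show that $(\|HU\|^2-nK\mu_n)/a_n$ converges in law to $\mathcal N(0,1)$.

### C.1. Gaussian weights

Let $\tilde H$ be an independent symmetric matrix with zero diagonal. Its entries above the diagonal are independent centred Gaussians with the same variances as those of $H$. Write $s_{kl}$ for the variance between blocks $k$ and $l$.

Complete $u_1,\dots,u_K$ to an orthonormal basis by adding $n_k-1$ vectors supported on each block $\mathcal C_k$. Let $y,y'$ be added vectors, with $y$ supported on $\mathcal C_k$. Then
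$$
\begin{aligned}
\mathbb E(y^T\tilde Hu_l)(y'^T\tilde Hu_m)
&=s_{kl}\Big\{\langle y,y'\rangle\delta_{lm}+\langle y,u_m\rangle\langle y',u_l\rangle-2\sum_iy_iy_i'(u_l)_i(u_m)_i\Big\}\\
&=s_{kl}(1-2\delta_{kl}/n_k)\langle y,y'\rangle\delta_{lm}.
\end{aligned}
$$
These coordinates of $\tilde HU$ are therefore independent. The remaining coordinates form $U^T\tilde HU=O_P(1)$. Hence
$$
\|\tilde HU\|^2=\sum_{k,l}s_{kl}\,\chi^2_{n_k-1}+O_P(1),
$$
with $K^2$ independent chi-square variables. The sum has mean $nK\mu_n+o(\sqrt n)$ and variance $(1+o(1))a_n^2$. Lyapunov's theorem proves the claim for $\tilde H$.

### C.2. General weights

Write $\|HU\|^2=f_0(H)+f(H)$, where
$$
f_0(H)=\sum_{i,k}\frac1{n_k}\sum_{j\in\mathcal C_k}h_{ij}^2,\qquad
f(H)=\sum_{i,k}\frac1{n_k}\sum_{\substack{j,j'\in\mathcal C_k\\ j\ne j'}}h_{ij}h_{ij'} .
$$
The variables $f_0(H)$ and $f_0(\tilde H)$ have the same mean. Their variances are $O(1+\max\mathbb Eh_{ij}^4)=o(n)$. So it suffices to compare the characteristic functions of $f(H)/a_n$ and $f(\tilde H)/a_n$.

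Replace the entries of $H$ by those of $\tilde H$, one edge at a time. As a function of the current entry $h$, we have $f=g_0+gh$, where $(g_0,g)$ is independent of both versions of $h$. The coefficient $g$ is a linear combination of at most $2n$ independent centred entries, with coefficients $O(1/n)$. Hence
$$
\mathbb Eg^4\lesssim n^{-4}\big(n^2+n\max\mathbb Eh_{ij}^4\big)\lesssim n^{-2},\qquad\text{and so}\qquad\mathbb E|g|^3\lesssim n^{-3/2}.
$$
The two versions of $h$ have the same first two moments, and their third absolute moments are $O(n^{1/4})$. For fixed $t$, Taylor's formula shows that one replacement changes $\mathbb Ee^{itf/a_n}$ by
$$
O\big(a_n^{-3}\,n^{-3/2}\,n^{1/4}\big)=O(n^{-11/4}).
$$
There are fewer than $n^2$ replacements, so the total change tends to zero. This proves Lemma 5 and completes the proof of Theorem 6. $\square$

## Appendix D. Proofs of the necessity results

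### D.1. Proof of Proposition 7

Write $p_v>q_v$ for the edge probabilities of network $v$. Its variances are at most $p_v\le1$, so statement 1 implies statement 2. Assumption 3 holds by Section 2.2, so statement 2 implies statement 3 by Theorem 6.

**Setting.** Suppose statement 1 fails, and pass to a subsequence on which $\min_v\mathrm{SNR}_v=O(n^{-1/2})$. The ratio $q_v/p_v$ is the same for both networks. It tends to one, because $(1-q_v/p_v)^2=\mathrm{SNR}_v/p_v$ and $p_v\gtrsim n^{-1/2+\epsilon}$. By (2.2), $1-q_v\asymp1$. So the two variances of network $v$ are asymptotically equal, and have order $p_v$.

Rescale as in Appendix A. The noise entries are bounded by $o(n^{1/4})$, so no truncation is needed. Thus $L_1=L_2=L$ and $d_1=d_2=d=O(1)$. Along a further subsequence, all off-diagonal entries of $X_v$ have variance $s_v+o(1)$, where $s_1+s_2=1$. Since $\lambda^2\asymp n^2\min_v\mathrm{SNR}_v$,
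$$
\sqrt{n\log n}\lesssim\lambda\lesssim n^{3/4},\qquad \theta:=n^2\operatorname{tr}L^{-2}\asymp\eta^2\gtrsim\sqrt n,\qquad \eta=o(\sqrt n).
$$

Only here do we need a concentration result. Theorem 5.2 of Lei and Rinaldo (2015) gives $\|A-\mathbb EA\|_{\rm op}=O_P(\sqrt{np})$ for the adjacency matrix $A$ of a graph with independent edges, when all edge probabilities are at most $p$ and $np\gtrsim\log n$. Hence $\|X_v\|_{\rm op}=O_P(\sqrt n)=o_P(\lambda)$, and Lemma 2 applies.

**Two laws of large numbers.** With $\Gamma_v=(X_v^2-ns_vI)U$, we claim that
$$
U^TX_vX_wU=ns_v\delta_{vw}I+o_P(n),\qquad \Gamma_v^T\Gamma_w=n^2s_v^2\delta_{vw}I+o_P(n^2). \tag{D.1}
$$
As in B.1, the matrices $\mathbb EX_vX_w$ and $\mathbb EX_v^2X_w^2$ are diagonal. Their entries are $ns_v\delta_{vw}+o(n)$ and $n^2s_vs_w(1+\delta_{vw})+o(n^2)$, respectively.

For the variances, consider an entry of $U^TX_{v_1}\cdots X_{v_k}U$, where $k\in\{2,4\}$. The products along two walks are uncorrelated unless the walks share an edge and together use each of their edges at least twice. Their union then has $m\le k$ edges and at most $m+1$ vertices. The covariance is $O(n^{(2k-2m)/4})$, because the entries are $O(n^{1/4})$ and have variance at most one. The variance is therefore
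$$
O\Big(n^{-2}\max_{m\le k}n^{m+1+(k-m)/2}\Big)=O(n^{k-1}),
$$
and (D.1) follows from Chebyshev's inequality.

**The bias.** Substitute $R_v=(X_vU+S_v)L^{-1}$ into the definition of $N_v$ and into (B.2). By (D.1),
$$
N_v=ns_vL^{-1}+o_P(\eta),\qquad S_v=\Gamma_vL^{-1}+o_P(\eta).
$$
In (B.3), both $(X_v^2U)^TS_vL^{-1}$ and $N_v^2$ equal $n^2s_v^2L^{-2}+o_P(\theta)$. The cubic term is $o_P(n^{1/4}\eta)=o_P(\theta)$. Hence $U^TX_vS_v=o_P(\theta)$. For $v\ne w$, (3.2) gives $U^TX_vS_w=O_P(\eta)=o_P(\theta)$.

The matrix (B.6) is $G=HU+(S_2-S_1)+(R_2-R_1)(N_2-dI)$. Its last summand is $o_P(\eta)$, and has inner product $s_2\theta+o_P(\theta)$ with $HU$. Also $\|S_2-S_1\|^2=(s_1^2+s_2^2)\theta+o_P(\theta)$. Thus
$$
\|G\|^2=\|HU\|^2+(s_1^2+s_2^2+2s_2)\theta+o_P(\theta). \tag{D.2}
$$
Again by (D.1),
$$
G^TG=nI+o_P(n),\qquad R_2^TR_2=ns_2L^{-2}+o_P(\theta/n),\qquad R_v^TG=(-1)^vns_vL^{-1}+o_P(\eta).
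$$
By (B.4), $\|J\|^2=\|GC_2\|^2=\|G\|^2-s_2\theta+o_P(\theta)$. The remaining terms of (3.3) contribute $(\frac14-s_1^2)\theta+o_P(\theta)$. Combining these with (D.2) gives
$$
nKT_{n,K}=\|HU\|^2+\big\{(s_2+\tfrac12)^2+o_P(1)\big\}\,n^2\operatorname{tr}L^{-2}. \tag{D.3}
$$

Lemma 5 does not require Assumption 2, and $\theta\gtrsim\sqrt n$. So the left side of (5.1) exceeds an asymptotically standard normal variable by at least a positive constant, with probability tending to one. Statement 3 therefore fails.

If $\sqrt n\min_v\mathrm{SNR}_v\to0$, every subsequence has a further subsequence on which (D.3) holds and $\theta/\sqrt n\to\infty$. This gives the last assertion. $\square$

### D.2. Proof of Proposition 8

Take $K=2$ and $\gamma=1$, with blocks as in Assumption 1. In both networks let each weight be $\beta+\zeta$. Here $\beta$ is Bernoulli with mean $2/3$ within blocks and $1/3$ between blocks. Independently, $\zeta$ equals $n^{3/4}$ with probability $n^{-2}$, and is zero otherwise.

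The weight determines $(\beta,\zeta)$, so the Rényi divergence is that of the two Bernoulli laws. Condition (2.2) and Assumption 2 hold, and the expectation in Assumption 3 has order $n^{1/4}$. Moreover,
$$
\mu_n=\tfrac49+(2+o(1))n^{-1/2},\qquad \sqrt{\mathrm{Var}_n}=\big(\tfrac49+o(1)\big)n^{-1/2}.
$$

All $n(n-1)$ variables $\zeta$ vanish with probability tending to $e^{-1}$. Conditionally on this event, the networks are Bernoulli, and Theorem 6 applies to them with centring $4/9$. The left side of (5.1) therefore has conditional limit $\mathcal N(-9/2,1)$. Its probability of lying below $-9/2$ has lower limit at least $1/(2e)$, which rules out a standard normal limit. $\square$
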